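# Diffusion Versus Consensus in Social Learning with Independent Signals: A Pathwise Ordering and Its Reversal in Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao and Sayed observed in simulation that the risk of diffusion social learning decays faster than the risk of consensus social learning. We ask whether this is always so, for signals that are independent over time and across agents. On every strongly connected aperiodic network, diffusion rejects each false event at a strictly larger almost-sure rate. With two events, we determine the decay exponent of the risk and prove the same ordering for it. With three events, the ordering of the risks can be reversed by an unbounded factor. We construct directed networks of $N$ agents on which the risk exponent of consensus exceeds an absolute constant, while that of diffusion is $O(\log N/N)$. The cause is that two false events can sustain each other. On these networks, diffusion regains a constant exponent if either false event is deleted, or if the signals of certain agents are discarded.**

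***Index Terms*—Diffusion, consensus, non-Bayesian learning, Lyapunov exponent, error exponent.**

## I. Introduction

In non-Bayesian social learning with arithmetic averaging, each agent applies Bayes' rule to a private signal and then averages beliefs with its neighbors. In the consensus rule of Jadbabaie et al. [1], the neighbors contribute their old beliefs. In the diffusion rule of Zhao and Sayed [2], they contribute their updated beliefs. The simulation in [2] compares the rules through the *risk*, the expected logarithmic loss on the true event, and finds that diffusion is faster. Further simulations agree [3], and a corresponding theorem holds in mean-square estimation [4]. We have not found a general proof or a counterexample for social learning.

The closest analyses are [5] and [6]. The work [5] bounds the almost-sure rate of consensus by a Lyapunov exponent. The work [6] proves that the almost-sure rate of diffusion is given by such an exponent, and compares it with geometric averaging. These rates do not determine the decay of the risk, which depends on rare sample paths; see [7] for a recent criticism of almost-sure rates as performance measures. Rare paths are well understood for Bayesian testing, where the error exponent is that of the hardest pair of events [8]. They are also understood for geometric averaging [9], where each belief ratio evolves separately.

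In this article we examine whether the ordering seen in [2] is a general law. For independent signals, the answer has three parts.

1. Diffusion always has the strictly larger almost-sure rate (Theorem 1).
2. With two events, it also has the strictly larger risk exponent (Theorem 2).
3. With three events, the risk exponent of consensus can be larger by a factor of order at least $N/\log N$ (Theorem 3).

The third result also shows that the risk exponent of arithmetic averaging is not determined by pairs of events, and that additional independent signals can reduce it drastically. That information can harm a single non-Bayesian agent is known [10]. Here, however, every self-learning step is exactly Bayesian, and the additional signals strictly improve the almost-sure rates.

## II. Problem Formulation

We keep the notation of [2] where possible. There are $N\ge2$ agents and a finite event set $\Theta$ containing the true event $\theta^o$. At time $i\ge1$, agent $k$ observes a signal $\xi_{k,i}\sim L_k(\cdot|\theta^o)$ from a finite set. All likelihoods $L_k(\cdot|\theta)$ are strictly positive. We assume throughout that the signals are independent over time and across agents.

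Agent $k$ *distinguishes* $\theta$ if $L_k(\cdot|\theta)\ne L_k(\cdot|\theta^o)$. Every false event is assumed to be distinguished by some agent. The belief of agent $k$ is a probability vector $\mu_{k,i}$ on $\Theta$, and the priors $\mu_{k,0}$ have full support.

Agent $k$ assigns weight $\alpha_{\ell k}\ge0$ to agent $\ell$. The matrix $A=[\alpha_{\ell k}]$ is left-stochastic and primitive, with Perron vector $y>0$ satisfying $Ay=y$ and $y^{\mathsf T}\mathbb 1=1$. A *link* is a pair $(\ell,k)$ with $\alpha_{\ell k}>0$, possibly a self-loop. We say that it *leaves* $\ell$.

The network risk of [2] is
$$J_i\triangleq-\sum_k y_k\,\mathbb E\log\mu_{k,i}(\theta^o). \tag{1}$$
By the *risk exponent* we mean the limit of $-\frac1i\log J_i$. Where we do not prove that the limit exists, we bound the upper or lower limit. The *odds* of a belief $\mu$ are $(1-\mu(\theta^o))/\mu(\theta^o)$, and $O_i$ denotes the largest odds among the beliefs $\mu_{k,i}$.

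## III. Diffusion and Consensus Social Learning

Both rules begin with the Bayesian step
$$\psi_{k,i}(\theta)=\frac{\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta)}{m_{k,i-1}(\xi_{k,i})},\qquad m_{k,i-1}(\cdot)\triangleq\sum_{\theta}\mu_{k,i-1}(\theta)L_k(\cdot|\theta). \tag{2}$$
To treat them together, we select a set $\mathcal E$ of *fresh* links and let
$$\mu_{k,i}=\sum_{\ell:(\ell,k)\in\mathcal E}\alpha_{\ell k}\,\psi_{\ell,i}+\sum_{\ell:(\ell,k)\notin\mathcal E}\alpha_{\ell k}\,\mu_{\ell,i-1}. \tag{3}$$
Under diffusion, all links are fresh. Under consensus, only the self-loops are. Discarding the signals of an agent amounts to removing from $\mathcal E$ all links that leave it.

The argument of [2, Lemmas 1 and 2] extends to this family.

*Lemma 1:* The risk $J_i$ is nonincreasing. If a fresh link leaves agent $\ell$, then $m_{\ell,i}\to L_\ell(\cdot|\theta^o)$ almost surely.

*Proof:* Let $D_{\ell,i}$ be the Kullback–Leibler divergence $D(L_\ell(\cdot|\theta^o)\,\|\,m_{\ell,i-1})$. By (2),
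$$-\mathbb E\log\psi_{\ell,i}(\theta^o)=-\mathbb E\log\mu_{\ell,i-1}(\theta^o)-\mathbb ED_{\ell,i}.$$
Applying the convexity of $-\log$ to (3), and using $Ay=y$, gives
$$J_{i-1}-J_i\ge\sum_{(\ell,k)\in\mathcal E}y_k\alpha_{\ell k}\,\mathbb ED_{\ell,i}\ge0.$$
Since $0\le J_i\le J_0<\infty$, the series $\sum_iD_{\ell,i}$ converges almost surely whenever a fresh link leaves $\ell$. Pinsker's inequality completes the proof. ∎

## IV. Convergence Analysis

Fix a false event $\theta$ and let
$$r_{\ell,i}\triangleq L_\ell(\xi_{\ell,i}|\theta)/L_\ell(\xi_{\ell,i}|\theta^o).$$
These ratios have mean one and lie in $[1/\bar r,\bar r]$ for some $\bar r>1$. As in [5], [6], we linearize (3) at the truth. The resulting matrices are
$$[X_i]_{k\ell}=\begin{cases}\alpha_{\ell k}\,r_{\ell,i},&(\ell,k)\in\mathcal E,\\ \alpha_{\ell k},&\text{otherwise.}\end{cases} \tag{4}$$
Write $Z(Y)\triangleq y^{\mathsf T}Y\mathbb 1$ and $Z_i\triangleq Z(X_i\cdots X_1)$, so that $\mathbb EZ_i=1$. Call a matrix *admissible* if it lies entrywise between $A^{\mathsf T}/\bar r$ and $\bar rA^{\mathsf T}$. Fix $d$ such that $A^d$ has positive entries. The next lemma records standard facts about positive matrix products [11].

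*Lemma 2:* There is $\kappa\ge1$ such that, in any product of at least $d$ admissible matrices, the ratio of any two entries is at most $\kappa$. The limits
$$\gamma\triangleq\lim_i\tfrac1i\mathbb E\log Z_i,\qquad \Lambda(s)\triangleq\lim_i\tfrac1i\log\mathbb EZ_i^s\quad(0\le s\le1)$$
exist, and $\frac1i\log Z_i\to\gamma$ almost surely. Moreover,
$$|\log\mathbb EZ_n^s-n\Lambda(s)|\le\log\kappa,\qquad n\ge d. \tag{5}$$

*Proof:* The entries of products of exactly $d$ admissible matrices lie in a fixed compact subset of $(0,\infty)$. In a longer product, factoring out $d$ matrices on the left compares any two rows. Factoring them out on the right compares any two columns. This yields $\kappa$.

For such a product $Y$, it follows that
$$\kappa^{-1}Z(Y)\mathbb 1\le Y\mathbb 1\le\kappa Z(Y)\mathbb 1. \tag{6}$$
Hence $Z(Y'Y)$ is within a factor $\kappa$ of $Z(Y')Z(Y)$. By independence, the sequences $\mathbb E\log Z_i$ and $\log\mathbb EZ_i^s$ are additive up to an error $\log\kappa$, which gives the limits and (5). For almost-sure convergence, apply the strong law to blocks of length $n$ and let $n\to\infty$. ∎

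By (5), $\Lambda$ is convex and continuous, with $\Lambda(0)=\Lambda(1)=0$.

We now compare different sets of fresh links. The method belongs to the family of concave-order comparisons used for directed polymers [12]–[14]. In our setting, what changes is the number of links that share the same random factor.

*Lemma 3:* If $\mathcal E\subseteq\mathcal E'$, then $\gamma^{\mathcal E'}\le\gamma^{\mathcal E}$ and $\Lambda^{\mathcal E'}(s)\le\Lambda^{\mathcal E}(s)$ for $0<s<1$. These inequalities are strict if some link of $\mathcal E'\setminus\mathcal E$ leaves an agent that distinguishes $\theta$.

*Proof:* We convert $X_1,\dots,X_i$ from rule $\mathcal E$ to rule $\mathcal E'$ one column at a time. All intermediate matrices are admissible.

Consider column $\ell$ at time $t$, the only place where $r=r_{\ell,t}$ occurs. The conversion changes the value of $Z$ from $a+br+c$ to $a+(b+c)r$, where $a,b,c\ge0$ are independent of $r$. With $S=a+b+c$, these two values are
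$$S\,(1+\lambda_0(r-1))\quad\text{and}\quad S\,(1+\lambda_1(r-1)),\qquad \lambda_0=\frac bS\le\lambda_1=\frac{b+c}S\le1.$$
Let $f(x)=\log x$ or $f(x)=x^s$, and put $g(\lambda)=\mathbb Ef(1+\lambda(r-1))$. This function is concave on $[0,1]$, and $g'(0)=0$ because $\mathbb Er=1$. It is therefore nonincreasing. Conditioning on $(a,b,c)$ shows that no conversion increases $\mathbb Ef(Z)$.

Now suppose that $(\ell,k)\in\mathcal E'\setminus\mathcal E$ and that $\ell$ distinguishes $\theta$. Then $r$ is not constant, so $g$ is strictly decreasing. For $d<t\le i-d$, write $S=v^{\mathsf T}\tilde Xz$, where $\tilde X$ is the current matrix at time $t$ with $r$ replaced by one. The vectors $z$ and $v$ collect the earlier and later factors. By Lemma 2, the entries of each of them are within a factor $\kappa$ of one another. Thus
$$S\le\kappa^2\bar rN\,v_kz_\ell,\qquad c\ge\alpha_{\ell k}v_kz_\ell,$$
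and $\lambda_1-\lambda_0\ge\alpha_{\ell k}/(\kappa^2\bar rN)$.

By compactness, $g(\lambda_1)\le g(\lambda_0)-\eta$ for some $\eta>0$ independent of $i$ and $t$. Each of these $i-2d$ conversions therefore lowers $\mathbb E\log Z$ by at least $\eta$. In the power case we have $g\le1$, so each multiplies $\mathbb EZ^s$ by at most $1-\eta$. Letting $i\to\infty$ proves strictness. ∎

We can now order the almost-sure rates. For diffusion, formula (7) below is [6, Theorem 3]; the new statement is the comparison.

*Theorem 1:* Under the assumptions of Section II, for every rule (3), every agent $k$, and every false event $\theta$,
$$\lim_{i\to\infty}-\tfrac1i\log\mu_{k,i}(\theta)=-\gamma^{\mathcal E}(\theta)\quad\text{almost surely.} \tag{7}$$
This rate does not decrease when a link is made fresh. It increases strictly if that link leaves an agent that distinguishes $\theta$. In particular, it is strictly larger for diffusion than for consensus.

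*Proof:* By (2),
$$\psi_{\ell,i}(\theta)=\mu_{\ell,i-1}(\theta)\,r_{\ell,i}\,\frac{L_\ell(\xi_{\ell,i}|\theta^o)}{m_{\ell,i-1}(\xi_{\ell,i})}.$$
If a fresh link leaves $\ell$, the last factor tends to one by Lemma 1. Hence the vector $\mu_i(\theta)=[\mu_{k,i}(\theta)]_k$ satisfies
$$e^{-\epsilon_i}X_i\,\mu_{i-1}(\theta)\le\mu_i(\theta)\le e^{\epsilon_i}X_i\,\mu_{i-1}(\theta),$$
where $\epsilon_i\to0$ almost surely. Iterating and using (6) gives $\log\mu_{k,i}(\theta)=\log Z_i+o(i)$, which proves (7).

The comparisons follow from Lemma 3. For the last one, note that some agent distinguishes $\theta$, and that a link leads from it to a different agent. ∎

Independence across agents cannot be dropped from the strict comparison. If $N=2$, all weights equal $1/2$, and $r_{1,i}+r_{2,i}=2$ always, then diffusion has $Z_i\equiv1$ and rate zero.

For two events, the linearization also determines the risk exponent.

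*Theorem 2:* In addition to the assumptions of Section II, let $\Theta=\{\theta^o,\theta\}$. Then
$$\lim_{i\to\infty}-\tfrac1i\log J_i=\chi^{\mathcal E}\triangleq-\min_{0\le s\le1}\Lambda^{\mathcal E}(s). \tag{8}$$
The exponent has the monotonicity properties stated in Theorem 1. In particular, diffusion has a strictly larger risk exponent than consensus, and a smaller risk for all large $i$.

*Proof:* The minimum in (8) is attained in $(0,1)$, so monotonicity follows from Lemma 3. It remains to prove (8).

*Upper bound on the risk.* The odds are a convex function of the belief, and (2) multiplies them by $r_{k,i}$. The vector of odds therefore satisfies $o_i\le X_io_{i-1}$. For $0<s\le1$,
$$J_i\le\mathbb E\log(1+O_0Z_i)\le s^{-1}O_0^s\,\mathbb EZ_i^s.$$
Hence the lower limit in (8) is at least $\chi$.

*Lower bound on the risk.* Suppose first that $\chi=0$. Comparison with $\mathcal E=\varnothing$ in Lemma 3 shows that no fresh link leaves an agent that distinguishes $\theta$. The beliefs are then merely averaged, and $J_i$ is bounded away from zero.

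Now let $\chi>0$. The Bayesian step maps $x=\mu(\theta)$ to $rx/(1+(r-1)x)$. This is increasing in $x$ and lies between $rx/(1+\bar rx)$ and $\bar rx$. Fix $n\ge d$, and choose $\epsilon\in(0,1)$ with $(1+\bar r^{\,n+1}\epsilon)^n\le2$. If all agents start from the same value $x\le\epsilon$, then by (6) their values after $n$ steps are at least $xZ_n/(2\kappa)$.

Put $z_h=\min\{\epsilon,\min_k\mu_{k,hn}(\theta)\}$. Since the recursion is monotone,
$$z_h\ge\min\{\epsilon,W_hz_{h-1}\},$$
where the $W_h$ are independent copies of $Z_n/(2\kappa)$. Thus $z_h\ge z_0$ whenever $W_j\cdots W_h\ge1$ for every $j\le h$. If $W_1\cdots W_h\ge1$, some cyclic shift of the sequence has this property: end the shift at an index where the partial product is largest. This is the classical rotation argument of [15]. Since $-\log(1-x)\ge x$, we obtain
$$J_{hn}\ge\frac{z_0}h\,\mathbb P(W_1\cdots W_h\ge1). \tag{9}$$
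Cramér's theorem for bounded independent and identically distributed variables [16, Sec. 2.2] states that
$$\lim_h\tfrac1h\log\mathbb P(W_1\cdots W_h\ge1)=\inf_{s\ge0}\log\mathbb EW_1^s.$$

The convex function $\log\mathbb EZ_n^s$ vanishes at $s=1$. By (5), it takes a value at most $-n\chi+\log\kappa$ in $(0,1)$. For large $n$, its slope on $[1,\infty)$ therefore exceeds $\log(2\kappa)$. The infimum is then attained in $[0,1]$, where by (5) it is at least $-n\chi-\log(2\kappa^2)$.

Since $J_i$ is nonincreasing, (9) bounds the upper limit in (8) by $\chi+\frac1n\log(2\kappa^2)$. Letting $n\to\infty$ completes the proof. ∎

## V. Reversal with Three Events

Let $\Theta=\{\theta^o,\theta_1,\theta_2\}$. Fix an integer $n\ge2$ and set
$$N=18n+4,\qquad P=5n+1,\qquad p=N^{-4},\qquad K=\frac{1+p}{2p}.$$
Signals take values in $\{H,T\}$. As in the simulation of [2], an informed agent separates one false event from the remaining events. We say that an agent *tests* $\theta_j$ if the probability of $H$ is $(1+p)/2$ under $\theta_j$ and $p$ under the other two events. Its Bayesian step multiplies the mass on $\theta_j$ by $1/2$ after $T$, or by $K$ after $H$, and then normalizes. For an uninformed agent, $H$ has probability $p$ under every event.

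The agents form two directed rings, indexed by $j\in\{1,2\}$. With $j'=3-j$, ring $j$ is as follows.

| Agents | Neighbors and weights | Event tested |
|---|---|---|
| Filters $F^j_q$, $1\le q\le n$ | $F^j_{q-1}$: $3/4$, and $R^{j'}_{q-1}$: $1/4$ | $\theta_{j'}$ |
| Guards $G^j_q$, $1\le q\le 3n$ | $G^j_{q-1}$: $3/4$, and itself: $1/4$ | $\theta_{j'}$ |
| Booster $B^j$ | $G^j_{3n}$: $1$ | $\theta_j$ |
| Relays $R^j_q$, $1\le q\le P$ | $R^j_{q-1}$: $1$ | none |

Here $F^j_0=R^j_P$, $G^j_0=F^j_n$, and $R^j_0=B^j$. Let $A_0$ be this combination matrix, and let
$$A=(1-\delta)A_0+\delta I,\qquad 0\le\delta\le1/4.$$
The matrix $A$ is primitive, the truth is identifiable, and $T$ is a prevailing signal in the sense of [2]. For $\delta>0$, all self-weights are positive, as [1] requires.

The construction works as follows. Under diffusion, a belief in $\theta_j$ that travels through the filters is diluted at each step by a belief in $\theta_{j'}$ from the other ring. The filter discounts $\theta_{j'}$, and normalization returns the lost mass mainly to $\theta_j$. The belief in $\theta_j$ thus survives $n$ dilutions, although its path has weight only $(3/4)^n$. It then passes the guards, which do not test it. One rare signal at the booster restores it, and the two events exchange roles. Consensus makes almost no use of the filters' signals, so each false event is handed over to the guards that test it.

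We first analyze diffusion. Put $\epsilon=1/(2n)$. Say that the network is *in state $j$* at time $i$ if
$$\psi_{F^j_0,i}(\theta_j)\ge\tfrac13,\qquad \psi_{F^j_0,i}(\theta^o)\le\tfrac13,\qquad \psi_{B^{j'},i}(\theta_{j'})\ge1-\epsilon. \tag{10}$$

*Lemma 4:* The following holds for diffusion whenever $\delta$ is sufficiently small, depending on $n$. Suppose that the network is in state $j$ at time $i$. Suppose also that all signals at times $i+1,\dots,i+P$ equal $T$, except that $B^j$ observes $H$ at time $i+P$. Then the network is in state $j'$ at time $i+P$.

*Proof:* We first take $\delta=0$. The relays copy their inputs, so
$$\psi_{R^{j'}_q,i+q}=\psi_{B^{j'},i},\qquad 0\le q\le P. \tag{11}$$
Taking $q=P$ gives the first two conditions of state $j'$, with strict inequalities.

For the filters, let $g_q=\psi_{F^j_q,i+q}(\theta_j)$ and $h_q=\psi_{F^j_q,i+q}(\theta^o)/g_q$. Before its update at time $i+q$, agent $F^j_q$ has mass $x\ge\frac34g_{q-1}$ on $\theta_j$. By (11), its mass on $\theta^o$ is at most $\frac34g_{q-1}h_{q-1}+\frac\epsilon4$. The update preserves the ratio of these two masses, and its normalizing factor is $(1+x+xh_q)/2$. Therefore
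$$h_q\le h_{q-1}+\frac{\epsilon}{3g_{q-1}},\qquad \frac1{g_q}\le\frac2{3g_{q-1}}+\frac{1+h_q}2. \tag{12}$$
Starting from $h_0\le1$ and $1/g_0\le3$, induction gives $h_q\le1+\frac32q\epsilon\le2$ and $1/g_q\le\frac92$ for $q\le n$. In particular, $g_n\ge2/9$.

At a guard of ring $j$, the signal $T$ cannot decrease the mass on $\theta_j$. Consider the paths from $G^j_0$ to $G^j_{3n}$ that make $3n$ forward steps and $n$ self-loops. Their total weight is
$$\binom{4n-1}{n}\Big(\frac34\Big)^{3n}\Big(\frac14\Big)^n=\frac34\binom{4n}{n}\Big(\frac34\Big)^{3n}\Big(\frac14\Big)^n\ge\frac3{4(4n+1)},$$
because $n$ is the mode of the binomial law with parameters $4n$ and $1/4$. Hence $\mu_{B^j,i+5n}(\theta_j)\ge1/(6(4n+1))$. After the signal $H$,
$$1-\psi_{B^j,i+P}(\theta_j)\le6(4n+1)/K\le\epsilon/2.$$

All three conditions of state $j'$ thus hold with a uniform margin. Conditions (10) define a compact subset of a product of simplices. For the prescribed signals, the $P$-step map is jointly continuous in the beliefs and in $\delta$. The conclusion therefore persists for all small $\delta$. ∎

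Next we show that consensus admits no such cycle. The bound below holds for every signal sequence. Set
$$M=50n+2,\qquad \beta=(7/8)^{3n/2},$$
and note that $(3/4)^n\le\beta$.

*Lemma 5:* Let $\delta\le10^{-4n}$. Suppose that $\mathcal E$ contains the self-loops of the guards, and that every link in $\mathcal E$ is a self-loop or leaves a guard. Start from any beliefs with positive mass on $\theta^o$. If $b$ signals in the network equal $H$ during times $1,\dots,M$, then
$$O_M\le21\,\beta\,p^{-4b}\,O_0. \tag{13}$$

*Proof:* Assume $O_0>0$, since the other case is trivial. All times below lie in $[0,M]$. Let $b_i$ count the signals $H$ up to time $i$, and set
$$O=K^bO_0,\qquad u=\frac1{1+O},\qquad \tau=\beta(\sqrt2K)^bO\ge\beta O.$$
Averaging and the signal $T$ do not increase the largest odds, and $H$ multiplies them by at most $K$. Every $\mu_{k,i}$ and $\psi_{k,i}$ therefore belongs to the convex set
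$$\mathcal K=\{\mu:\ \mu(\theta^o)\ge u\},$$
on which the total false mass is at most $uO$.

In (3), each new belief gives weight $\delta$ to a member of $\mathcal K$ and weight $1-\delta$ to an average governed by $A_0$. In that average, a guard uses its own updated belief, and agents other than guards contribute their old beliefs.

We use the following observation twice. Let $\Theta'$ be a set of false events. If $\mu=(1-\omega)\mu'+\omega\mu''$, where $\mu',\mu''\in\mathcal K$ and $\mu'(\Theta')\le\sigma\mu'(\theta^o)$, then
$$\mu(\Theta')\le(\sigma+\omega O)\,\mu(\theta^o). \tag{14}$$

*Step 1: The guards suppress the event that they test.* The function
$$\varphi(\mu)=\mu(\theta_{j'})^2/\mu(\theta^o)$$
is convex and is at most $uO^2$ on $\mathcal K$. At a guard of ring $j$, the Bayesian step multiplies it by $r^2/(1+(r-1)\mu(\theta_{j'}))$, where $r\in\{1/2,K\}$. This factor is at most $1/2$ after $T$ and at most $K^2$ after $H$. Consequently, the numbers
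$$w_{q,i}=\frac{\varphi(\mu_{G^j_q,i})}{(2K^2)^{b_i}\,uO^2}\le1$$
satisfy
$$w_{q,i}\le\tfrac18w_{q,i-1}+\tfrac34w_{q-1,i-1}+\delta,\qquad 1\le q\le3n.$$
Induction on $i$ gives $w_{q,i}\le(7/8)^{\min\{q,i\}}+8\delta$.

For $i\ge3n+1$, the corresponding quantity at the booster is thus at most $\beta^2+9\delta\le2\beta^2$. Since $(\mu(\theta_{j'})/\mu(\theta^o))^2\le\varphi(\mu)/u$ on $\mathcal K$, we obtain
$$\mu_{B^j,i}(\theta_{j'})\le2\tau\,\mu_{B^j,i}(\theta^o),\qquad i\ge3n+1. \tag{15}$$

*Step 2: The bound passes to the other ring.* Unrolling $n$ steps expresses $\mu_{F^j_n,i}$ as a convex combination of members of $\mathcal K$. The weight of $\mu_{B^{j'},i-n}$ in this combination is at least
$$(1-\delta)^n(1-(3/4)^n)\ge1-2\beta.$$
By (14) and (15),
$$\mu_{F^j_n,i}(\theta_j)\le4\tau\,\mu_{F^j_n,i}(\theta^o),\qquad i\ge4n+1. \tag{16}$$

*Step 3: The guards forget their initial beliefs.* Let $\Theta'$ be a set of false events, and suppose that $\mu_{F^j_n,i}(\Theta')\le\sigma\mu_{F^j_n,i}(\theta^o)$ for all $i\ge i_0$. We claim that every guard of ring $j$, as well as its booster, satisfies
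$$\mu_{k,i}(\Theta')\le K^b(\sigma+7\tau)\,\mu_{k,i}(\theta^o),\qquad i\ge i_0+20n. \tag{17}$$
To see this, consider the convex functions
$$\varphi_i(\mu)=\max\{0,\ K^{-b_i}\mu(\Theta')-\sigma\mu(\theta^o)\}.$$
They are nonincreasing in $i$ and are at most $uO$ on $\mathcal K$. The normalizing factor in a Bayesian step is at least $1/2$, so $\varphi_i(\psi_{k,i})\le2\varphi_{i-1}(\mu_{k,i-1})$.

Write $G^j_{3n+1}=B^j$ and $z_{q,i}=\varphi_i(\mu_{G^j_q,i})/(uO)\le1$. Then $z_{0,i}=0$ for $i\ge i_0$, and
$$z_{q,i}\le\tfrac12z_{q,i-1}+\tfrac32z_{q-1,i-1}+\delta\quad(1\le q\le3n),$$
$$z_{3n+1,i}\le2z_{3n,i-1}+\delta.$$
Induction on $i\ge i_0$ yields
$$z_{q,i}\le6^q\big[(3/4)^{i-i_0}+4\delta\big],\qquad 0\le q\le3n+1.$$
Now $216\,(3/4)^{20}<3/4$ and $24\cdot216^n\delta\le\beta$. Hence $z_{q,i}\le7\beta$ for $i\ge i_0+20n$, which implies (17).

*Step 4: The bound spreads to all agents.* Apply (17) to (16), with $\Theta'=\{\theta_j\}$, and add (15). This shows that the odds at both boosters are at most $13K^b\tau$ for $i\ge24n+1$.

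For $i\ge6n+1$, the belief of a relay or filter is an average of booster beliefs from the preceding $6n+1$ instants, except for a weight of at most $(6n+1)\delta\le\beta$ on other members of $\mathcal K$. By (14), all relays and filters have odds at most $14K^b\tau$ for $i\ge30n+2$.

Finally, apply (17) with $\Theta'=\{\theta_1,\theta_2\}$ and $i_0=30n+2$. At time $M$, every agent has odds at most
$$21K^{2b}\tau=21\beta(\sqrt2K^4)^bO_0\le21\beta p^{-4b}O_0.$$
This proves (13). ∎

Combining the two lemmas gives the reversal.

*Theorem 3:* For every $n\ge700$ there is $\delta_n>0$ such that the following holds for $0\le\delta\le\delta_n$, on the network above with $N=18n+4$ agents and uniform priors. The risk of diffusion satisfies
$$\limsup_{i\to\infty}-\frac1i\log J_i\le\frac{17\log N}{N}, \tag{18}$$
whereas the risk of consensus satisfies
$$\liminf_{i\to\infty}-\frac1i\log J_i\ge\frac1{2500}. \tag{19}$$
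Bound (19) also holds for diffusion after either of the following changes:

(a) the signals of the filters and boosters are discarded;

(b) either one of the two false events is deleted from $\Theta$.

*Proof:* Choose $\delta_n$ so that Lemmas 4 and 5 apply.

Consider diffusion. If $B^2$ observes $H$ at time 1, which has probability $p$, then the network is in state 1 at that time. The signal pattern of Lemma 4 has probability $p(1-p)^{NP-1}\ge p/2$. Hence, with probability at least $p(p/2)^h$, the network is in one of the two states at time $1+hP$.

On that event, the first relay after one of the boosters has mass at most $\epsilon+\delta\le1/2$ on $\theta^o$. Therefore
$$J_{1+hP}\ge(\min_ky_k)(\log2)\,p\,(p/2)^h.$$
Since $J_i$ is nonincreasing and $P\ge N/4$, the upper limit in (18) is at most
$$\frac{\log(2N^4)}P\le\frac{17\log N}N.$$

Now consider any rule covered by Lemma 5. In each window of length $M$, the count $b$ is binomial with parameters $NM$ and $p$, and is independent of the past. Thus
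$$\mathbb E\,p^{-b/2}\le(1+\sqrt p)^{NM}\le e^{M/N}\le e^3.$$
Raising (13) to the power $1/8$ and iterating over windows gives
$$J_{hM}\le\mathbb E\log(1+O_{hM})\le8\,\mathbb EO_{hM}^{1/8}\le8\,O_0^{1/8}\big[e^3(21\beta)^{1/8}\big]^h.$$
By the monotonicity of $J_i$, the lower limit in (19) is at least
$$\frac{\frac{3n}{16}\log\frac87-3-\frac18\log21}{50n+2},$$
which exceeds $1/2500$ for $n\ge700$.

Consensus satisfies the hypothesis of Lemma 5. So does the rule whose fresh links are exactly those leaving the guards. Because the relays are uninformed, that rule is diffusion after change (a).

For (b), deleting a false event is equivalent to giving it zero prior mass, which Lemma 5 permits. Consensus therefore satisfies (19) in each two-event problem. By Theorem 2, so does diffusion. ∎

The reversal comes entirely from rare sample paths. By Theorem 1, diffusion on these same networks has larger almost-sure rates than consensus, and change (a) strictly lowers those rates.

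The effect is also not peculiar to the logarithmic loss. On the event used to prove (18), some agent assigns more than half of its belief to one false event, and so makes a wrong decision. Under consensus, the probability of a wrong decision by agent $k$ is at most $J_i/(y_k\log2)$.

We have not optimized the constants. Bounds (18) and (19) separate only when $N$ is of the order of $6\times10^5$, so the theorem does not decide whether small networks can show the reversal.

## VI. Conclusion

For independent signals, the advantage of diffusion over consensus is a general law for almost-sure rates, and for the risk exponent when there are two events. It fails for the risk exponent when there are three. Arithmetic averaging lets one false event prolong the life of another, an effect that neither linearization at the truth nor any two-event analysis detects. Our networks are directed and have likelihoods that depend on $N$. It remains open whether the reversal occurs with symmetric weights, and whether $N/\log N$ is the largest possible order of the gap.
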